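# Why Discard Confident Pseudo-labels? A Sharp Threshold and an Optimality Theorem for Band-pass Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The UPL algorithm of Teimuri et al. keeps a pseudo-label only if its confidence lies between a lower and an upper threshold. We ask what the upper threshold can achieve. For a kernel classifier on a two-class graph with Gaussian edge weights, we show that retraining on a narrow band multiplies a weak signal by an explicit factor $\Lambda$ per round, with a phase transition at $\Lambda=1$. At a large constant signal-to-noise ratio $\lambda$, one labeled node suffices to classify all but a small fraction of the graph. The band is also optimal in the number of label changes. With $n$ nodes, $m$ labels and at most $\sqrt n$ rounds, every hard-label procedure that sees the graph through its scores needs $\Omega(\log(n/m)/(\lambda\log\lambda))$ changes per node, and a fixed band attains this order. A fixed lower threshold alone makes boundedly many changes per node, and so needs $\Omega(n)$ labels.

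## 1 Introduction

Self-training enlarges a small labeled set with a model's own predictions. The usual rule keeps the predictions whose confidence exceeds a threshold, since these are the most likely to be correct (Sohn et al., 2020). In their work on imbalanced transductive node classification, Teimuri et al. (2025) add a second threshold that discards the *most* confident predictions. In every round, their UPL algorithm rebuilds the pseudo-labeled set from the remaining band and trains a new model. They report that the upper threshold improves the F1-score, but their risk bound does not involve it.

Can throwing away the most reliable pseudo-labels change the number of true labels that one needs? We show that it can reduce this number from a constant fraction of the nodes to one. With a lower threshold alone, the pseudo-labels settle before a weak signal has had time to grow. A node is unlikely to land in a narrow band whatever its history, so the band keeps supplying new training sets.

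Our contributions are the following:

- We derive a scalar recursion for band-pass pseudo-labeling that holds over logarithmically many rounds on the same graph. It gives a sharp threshold in the narrow-band limit and a guarantee from a single label.
- We prove a lower bound on the label changes made by any hard-label procedure, and show that a fixed band matches it up to an absolute constant. The failure of the lower threshold alone follows as a consequence.

## 2 Related works

**Theory of Self-training:** Oymak and Gulcu (2020) analyze the averaging classifier with a lower threshold in Gaussian mixtures, using fresh samples in each round. Frei et al. (2022) start from a classifier whose error is below a small constant. Javanmard et al. (2025) derive optimal retraining rules on a fixed sample through approximate message passing (AMP). Their analysis uses Lipschitz rules, Onsager correction terms and a fixed number of rounds. Our rule is discontinuous and uncorrected, and its initial signal can be of order $n^{-1/2}$.

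**Iterations from a Weak Start:** The closest positive result is due to Li, Fan and Wei (2023). They show that randomly initialized AMP, with real-valued iterates, succeeds in our graph model down to the information threshold $\lambda=1$. The band needs a larger $\lambda$, so it is not a better estimator than AMP. Our proofs use Gaussian conditioning (Bolthausen, 2014) in a form close to that of Li and Wei (2022). Suppressing large local fields is also known to help associative memories (Morita, 1993).

**Lower Bounds:** Simchowitz, El Alaoui and Recht (2018) show that finding a Wigner spike takes $\Omega(\log n)$ matrix-vector products. Like them, we track the projection of the spike onto the span of the queries. We charge for changed coordinates rather than for products, so our bound also applies to procedures with polynomially many rounds. Lederman et al. (2026) show that, with high noise and high dimension, approximately balanced partitions are fixed points of Lloyd's algorithm. Our bound does not require the iteration to be frozen.

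## 3 Preliminaries

**Notations:** We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|v\|_0$ counts nonzero entries. The constants $C$ and $c$ may change from line to line.

**Graph data samples:** There are $n$ nodes with classes $y\in\{\pm1\}^n$. A set $\mathcal L$ of $m\ge1$ nodes is labeled, and $\mathcal U$ contains the other $u=n-m$ nodes. The weighted adjacency matrix is
$$A=\theta yy^\top+W,\qquad \theta=\sqrt{\lambda/n},\qquad\lambda\ge1 .$$
The matrix $W$ is symmetric and independent of $(y,\mathcal L)$. It has independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. This is the standard Gaussian counterpart of the two-class stochastic block model (Deshpande et al., 2017).

**Graph filter and classifier:** We use the filter $K=I+A/(\kappa\sqrt n)$, where $\kappa\ge3$ may depend on $n$. Since $\|W\|/\sqrt n\to2$, with probability $1-o(1)$ we have
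$$\tfrac16I\preceq K\preceq(2+\sqrt\lambda)I.\tag{1}$$
A training set is a vector $v\in\{0,\pm1\}^n$, where $0$ means that the node is not used. Its score vector is
$$f(v)=\kappa\sqrt n\,\frac{Kv}{\|v\|_K},\qquad \|v\|_K^2=v^\top Kv,$$
with $f(v)=0$ if $v^\top Kv\le0$. This is the normalized averaging classifier for the kernel $K$. It predicts $\operatorname{sign}f_j$ at node $j$, with confidence $1/(1+e^{-|f_j|})$.

**Pseudo-labeling:** A confidence band $[\eta_l,\eta_u]$ corresponds to a band $[a,a+\epsilon]$ for $|f_j|$. Let $v_0$ equal $y$ on $\mathcal L$ and $0$ on $\mathcal U$. Every later $v_t$ equals $y$ on $\mathcal L$, and for $j\in\mathcal U$,
$$v_{t+1,j}=\psi(f_j(v_t)),\qquad\psi(x)=\operatorname{sign}(x)\,\mathbb 1\{a\le|x|\le a+\epsilon\}.\tag{2}$$
Taking $\epsilon=\infty$ removes the upper threshold. Rule (2) isolates the two thresholds of UPL. It omits UPL's uncertainty filter and class rebalancing, and uses the classifier above in place of a trained GCN.

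**Risk and signal:** Let $\operatorname{err}(v)$ be the fraction of $j\in\mathcal U$ with $y_jf_j(v)\le0$. Let $P_t$ be the orthogonal projection onto $\operatorname{span}(v_0,\dots,v_t)$. The current and accumulated signals are
$$r_t=\theta\langle y,v_t\rangle/\|v_t\|,\qquad R_t=\theta\|P_ty\|.$$
Thus $|r_t|\le R_t$ and $r_0=R_0=\sqrt{\lambda m/n}$.

## 4 The Error of Band-pass Pseudo-labeling

This section analyzes iteration (2). The proofs are in Appendix B. We work under two assumptions.

**Assumption 4.1** (Few labels). The ratio $\lambda$ is fixed, $n\to\infty$ and $m=o(n)$. The classes $y$ and the set $\mathcal L$ are arbitrary.

**Assumption 4.2** (Narrow band). The numbers $a\ge1$ and $0<\epsilon\le e^{-C_0a^2}$ are fixed. Here $C_0$ is sufficiently large, depending only on the parameters $\bar r,\tau,\gamma$ in the statements below.

Put $\delta=\epsilon^{1/8}$ and $\phi_\pm(r)=\phi(a-r)\pm\phi(a+r)$. Define
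$$\Lambda=a\sqrt{2\lambda\epsilon\phi(a)},\qquad h(r)=\sqrt{\lambda\epsilon}\,\frac{\phi_-(r)}{\sqrt{\phi_+(r)}}=\Lambda e^{-r^2/4}\frac{\sinh(ar)}{a\sqrt{\cosh(ar)}}.$$
Then $h'(0)=\Lambda$. Since $\sinh^2x/\cosh x\ge\cosh x-1\ge x^2/2$, we also have
$$h(r)\ge\Lambda re^{-r^2/4}/\sqrt2\qquad(r\ge0).\tag{3}$$

We first describe one round. The systematic error in (b) is proportional to the signal, which lets us start from $r_0\asymp n^{-1/2}$.

**Proposition 4.3.** *Fix $\bar r,\tau>0$, and let Assumptions 4.1 and 4.2 hold. There are random variables $\xi_t$, satisfying*
$$\mathbb P(\xi_t>x)\le\exp\big(C(t+1)^3-ux^2/8\big)\tag{4}$$
*for an absolute constant $C$, such that the following holds with probability $1-o(1)$. For every $t\le\tau\log n$ with $|r_s|\le\bar r$ for all $s<t$,*

*(a) $|\operatorname{err}(v_t)-\Phi(-r_t)|\le\delta$.*

*If also $|r_t|\le\bar r$, then, with $C_1$ depending only on $\bar r$,*

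*(b) $|r_{t+1}-h(r_t)|\le e^{C_1a^2}\Lambda\,(\delta R_t+\xi_t/\epsilon)$;*

*(c) $R_{t+1}^2\le(1+8\delta^2)R_t^2+8r_{t+1}^2$;*

*(d) $\|v_{t+1}\|_0\le2\epsilon\phi_+(r_t)n$.*

Iterating the proposition gives our first main result.

**Theorem 4.4.** *Fix $\gamma>1$, $\bar r>0$ and $\tau\ge1/\log\gamma$, and let Assumptions 4.1 and 4.2 hold.*

*(i) Suppose that $h(r)\ge\gamma^2r$ on $[0,\bar r]$. Let $t_*$ be the first round with $r_t>\bar r$. With probability at least $1-Ce^{-c\epsilon^2\lambda m}-o(1)$, we have $r_{t+1}\ge\gamma r_t$ for all $t<t_*$, and*
$$t_*\le\frac{\log(n/m)}{\log\gamma},\qquad\operatorname{err}(v_{t_*})\le\Phi(-\bar r)+\delta.$$
*Here $C,c>0$ depend only on $a,\gamma,\bar r$.*

*(ii) Suppose that $\Lambda\le1/\gamma$ and $m\le\sqrt n$. With probability $1-o(1)$, we have $|r_t|\le n^{-1/10}$ for all $t\le\tau\log n$.*

A good round can be selected without validation labels.

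**Corollary 4.5** (One label suffices). *For every $\Delta\in(0,1/2)$ there are $\epsilon,b,\lambda_0>0$ with the following property. Let Assumption 4.1 hold with $\lambda\ge\lambda_0$, where $m=1$ is allowed. Run (2) with $a=1$ until $\|Av_t\|\ge b\sqrt n\,\|v_t\|$. With probability at least $1-\Delta-o(1)$, the run stops within $\log_2n$ rounds and has error at most $\Delta$.*

**Sharp threshold:** Fix $a$ and $\Lambda$, and let the band be narrow enough. If $\Lambda>1$, part (i) applies to every $\bar r$ below the first positive fixed point of $h$. If $\Lambda<1$, part (ii) applies. So, in the narrow-band limit and over $O(\log n)$ rounds, the threshold is
$$2a^2\phi(a)\,\epsilon\lambda=1.$$
For a given width, $\Lambda$ is largest at the intermediate score $a=\sqrt2$.

**Imbalance:** The class sizes are arbitrary, and the labels may all come from one class. By sign and permutation symmetry, the misclassified set is a uniformly random subset of $\mathcal U$ given its size. The error guarantees therefore hold for each class, up to $o(1)$, provided that its number of unlabeled nodes tends to infinity.

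## 5 The Number of Label Changes

This section shows that the band is as economical as any other selection rule. The proofs are in Appendix C.

A *hard-label procedure* starts from $v_0$. It chooses each $v_{t+1}\in\{0,\pm1\}^n$ as an arbitrary, possibly randomized, function of the given labels and of $Av_0,\dots,Av_t$. This covers class-dependent thresholds, top-$k$ selection, and rules that use the whole history of scores. Its number of changes per node is
$$k_t=\frac1n\sum_{l=1}^t\min_{s<l}\|v_l-v_s\|_0.$$
Returning to an earlier training set is free under this definition, which only strengthens a lower bound.

**Theorem 5.1.** *Let the classes in $\mathcal U$ be independent and uniform, and let $n\ge3$ and $T\ge1$. There is an absolute constant $C$ such that every hard-label procedure satisfies, with probability at least $1-n^{-3T}$ and for all $t\le T$,*
$$|\langle y,v_t\rangle|\le e^{C(1+k_t)\lambda\log(2\lambda)}\sqrt{m+T\log n}\;\|v_t\|.$$

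Together with Theorem 4.4, this determines the order of the number of changes needed. We count the final prediction as one more vector $v_T\in\{\pm1\}^n$.

**Corollary 5.2** (The band is optimal). *There are absolute constants $c,C,\lambda_1>0$ such that the following holds. Fix $\lambda\ge\lambda_1$, let $m\to\infty$ with $m=o(n)$, and draw the classes as in Theorem 5.1. Put*
$$k^*=\frac{\log(n/m)}{\lambda\log\lambda}.$$

*(i) For every hard-label procedure with $T\le\sqrt n$, the probability of having both prediction error at most $1/4$ and $k_T\le ck^*$ tends to zero.*

*(ii) For a suitable fixed band and stopping rule, iteration (2) has prediction error at most $1/4$ and $k_T\le Ck^*$ with probability tending to one.*

Without the upper threshold, the number of changes is bounded on every graph with a well-conditioned filter.

**Proposition 5.3.** *Let $K$ be any matrix with $c_1I\preceq K\preceq c_2I$, where $c_1>0$. Run (2) with $\epsilon=\infty$ and lower thresholds $a_0\ge a_1\ge\dots\ge0$. Then $\sum_{t\ge0}\|v_{t+1}-v_t\|_0\le4nc_2/c_1$.*

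**Corollary 5.4.** *Under Assumption 4.1, the following hold with probability $1-o(1)$, with constants depending only on $\lambda$.*

*(i) Let $\epsilon=\infty$ and $1\le T\le n$. Simultaneously for all non-increasing sequences of lower thresholds and all $t\le T$,*
$$\big|\operatorname{err}(v_t)-\tfrac12\big|\le C\sqrt{(m+T\log n)/n}.$$

*(ii) Let $m\le\sqrt n$, and use the majority vote $v_{t+1,j}=\operatorname{sign}(Av_t)_j$ on $\mathcal U$. Then $|\langle y,v_t\rangle|=o(n)$ for all $t\le c\log n\log\log n$.*

**Discussion:** Corollaries 4.5 and 5.4(i) concern the same graph and the same classifier. With the upper threshold, one label gives small error in $O(\log n)$ rounds. Without it, $o(n)$ labels give chance-level error for $o(n/\log n)$ rounds, even if the lower threshold is tuned in hindsight. Part (ii) shows that removing a node's large vote for itself does not let majority voting match the speed of the band.

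## 6 Conclusion and Future Works

An upper confidence threshold can reduce the label requirement of self-training from linear to constant. We found the signal strength at which a narrow band starts to amplify, and showed that a band uses the fewest label changes possible up to a constant factor.

The results are asymptotic, the constants are large, and we report no experiments. Our proofs require Gaussian edge weights, and the positive results require a narrow band and the averaging classifier. Sparse graphs, trained GCNs and wide bands remain open.

## Impact Statement

This work is theoretical, and we foresee no direct societal risks.

# Appendix

## A Tools

Besides the Hoeffding and McDiarmid inequalities, we use two standard facts.

- **(F1)** A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001).
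- **(F2)** For a class of sets of VC dimension $d$ and $u$ i.i.d. points, the expected largest difference between empirical and true probabilities is at most $C\sqrt{d/u}$ (Vershynin, 2018, Section 8.3).

Conjugation by $\operatorname{diag}(y)$ preserves the law of $W$. Hence, for an odd update rule such as (2), the law of the signals and errors does not depend on $y$.

For a hard-label procedure, let $e_0,e_1,\dots$ be the Gram–Schmidt vectors of $v_0,v_1,\dots$. Set $e_t=0$ if $v_t$ lies in the span of its predecessors. Put $P_{-1}=0$, $R_{-1}=0$ and $\rho_t=\theta\langle y,e_t\rangle$, so that $R_t^2=\sum_{s\le t}\rho_s^2$.

**Lemma A.1** (Gaussian conditioning). *Let $g_t\sim N(0,I_n)$ and $\zeta_t\sim N(0,1)$ be independent of each other and of $y$. The joint law of $y$ and the run is unchanged if the products with $A$ are generated by*
$$x_t=\rho_ty+g_t,\qquad Ae_t=(I-P_{t-1})x_t+\zeta_te_t+\sum_{s<t}\langle x_s,e_t\rangle e_s\quad(e_t\ne0),\tag{5}$$
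*and extended linearly.*

*Proof.* Condition on $y$ and the earlier products. By induction and orthogonal invariance, the compression of $W$ to $\ker P_{t-1}$ is a matrix of the same Gaussian ensemble on that subspace. So $(I-P_{t-1})We_t$ has the law of $(I-P_{t-1})g_t+\zeta_te_t$. For $s<t$ with $e_s\neq0$, symmetry forces the coefficient of $e_s$ to be $\langle Ae_s,e_t\rangle$. By (5) at time $s$, this equals $\langle x_s,e_t\rangle$. ∎

## B Proof and details of Section 4

Consider the following scalar recursion, driven by independent standard normals $Z_0,\dots,Z_t$. For $s\le t$, put
$$B_s=\sum_{l=1}^s\beta_{sl}V_l,\qquad F_s=r_s+\sum_{l=0}^s\alpha_{sl}Z_l+B_s,\qquad V_{s+1}=\psi(F_s/N_s).\tag{6}$$
For now, $r_s,\alpha_{sl},\beta_{sl}\in\mathbb R$ and $N_s>0$ are free parameters. Write $\mathbb E$ for the expectation over $Z$ with the parameters held fixed. Write $\hat{\mathbb E}$ for the average over the $u$ points $Z=(g_{0,j},\dots,g_{t,j})$, $j\in\mathcal U$.

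Let $\xi_t$ be the supremum of $|\hat{\mathbb E}\varphi-\mathbb E\varphi|$ over all parameter values and all $\varphi$ among
$$V_s,\qquad V_sV_{s'}\quad(1\le s,s'\le t+1),\qquad\mathbb 1\{F_t\le0\},\qquad\mathbb 1\{|B_t|>\delta^2\}.$$

**Lemma B.1.** *The variable $\xi_t$ satisfies (4).*

*Proof.* There are at most $p=(t+2)^2$ parameters. Fix a point $Z$, and list the possible values of $(V_1,\dots,V_s)$ for each $s\le t$. This shows that all the values $\varphi(Z)$ are determined by the signs of at most $7(t+1)3^t$ affine functions of the parameters.

Any $N$ affine functions on $\mathbb R^p$ have at most $(2N+1)^p$ sign patterns. So the sets $\{\varphi=1\}$ and $\{\varphi=-1\}$ cut out at most
$$2(t+3)^2\big(14q(t+1)3^t+1\big)^p$$
subsets of any $q$ points. Their VC dimension is therefore $O((t+1)^3)$, and (F2) bounds the mean of $\xi_t$ by $C\sqrt{(t+1)^3/u}$.

Changing one point changes $\xi_t$ by at most $2/u$. If $x$ is at least twice the mean, McDiarmid's inequality gives the bound $e^{-ux^2/8}$. Otherwise (4) is trivial. ∎

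### Proof of Proposition 4.3

Take $y=\mathbf 1$ and $T=\lfloor\tau\log n\rfloor$, generate the run by Lemma A.1, and let $n$ be large. In this proof, $C$ and the constants in $O(\cdot)$ are at most $e^{C'a^2}$, where $C'$ depends only on $\bar r$. This is because $a$ enters them only through bounded powers of $a$ and of $1/\min_{|r|\le\bar r}\phi_+(r)$. By Assumption 4.2, $C\delta$ is as small as we need.

Write $q_t=v_t/\|v_t\|=\sum_{s\le t}\alpha_{ts}e_s$. Then $\alpha_t=(\alpha_{ts})_{s\le t}$ is a unit vector and $r_t=\sum_s\alpha_{ts}\rho_s$. Put $G_t=[g_0,\dots,g_t]$ and $E_t=[e_0,\dots,e_t]$. Let $D_t$ be the symmetric matrix, indexed by $0,\dots,t$, with entries $\langle e_l,g_s\rangle$ for $l<s$ and diagonal entries $\langle e_s,g_s\rangle-\zeta_s$.

Put $\ell=\sqrt{n\epsilon\log(1/\epsilon)}$. With probability $1-o(1)$:

- every entry of $D_T$ has absolute value at most $\log n$;
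- $\xi_t\le n^{-1/3}$ for all $t\le T$;
- $\|G_T^\top v\|\le3\ell\|v\|$ for all $v\in\{0,\pm1\}^n$ with $\|v\|_0\le2\epsilon n$.

The first holds because each entry is conditionally a centered normal of variance at most $2$. The second follows from (4). The third follows from (F1) with $x=\sqrt8\,\ell$ and a union bound over at most $(e/\epsilon)^{2\epsilon n}$ vectors. We work on this event.

Call round $t$ *regular* if $\alpha_{tt}^2\ge1-\delta^2$, $\|v_t\|_0\le2\epsilon n$ and, when $t\ge1$, $\|v_t\|_0\ge\epsilon^2n$. Round $0$ is regular. Assume that rounds $0,\dots,t$ are regular. We prove (a). When $|r_t|\le\bar r$, we also prove (b)–(d) and the regularity of round $t+1$. The proposition then follows by induction.

**Step 1: Reduction to the scalar recursion.** Expanding (5) gives
$$Ae_s=\rho_s\mathbf 1+g_s+\sum_{l\le t}\big(\langle g_l,e_s\rangle-(D_t)_{ls}\big)e_l\qquad(s\le t).$$
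Hence
$$Aq_t=r_t\mathbf 1+G_t\alpha_t+b_t,\qquad b_t=E_t(G_t^\top q_t-D_t\alpha_t),\qquad\|b_t\|\le4\ell.$$
It follows that $q_t^\top Aq_t$ is within $7\ell$ of $r_t\langle\mathbf 1,q_t\rangle$, which lies in $[0,|r_t|\sqrt{2\epsilon n}]$. So $N_t=\|q_t\|_K$ is positive, and $|N_t-1|\le C\delta$ if $|r_t|\le\bar r$.

We have $N_tf(v_t)=Aq_t+\kappa\sqrt n\,q_t$. Write $b_t+\kappa\sqrt n\,q_t=\sum_{l\le t}\beta_{tl}v_l$, and recall that $v_0$ vanishes on $\mathcal U$. With these parameters, recursion (6) at node $j\in\mathcal U$ gives $F_s=N_sf_j(v_s)$ and $V_{s+1}=v_{s+1,j}$. The parameters depend on the $g_s$, which is allowed because $\xi_t$ is a supremum over all parameter values.

At most $16\ell^2/\delta^4+2\epsilon n$ nodes have $|B_t|>\delta^2$. Since $\epsilon=\delta^8$, we obtain
$$\mathbb E\,\mathbb 1\{|B_t|>\delta^2\}\le\delta^2.$$
As $\sum_s\alpha_{ts}Z_s$ is standard normal, $|\operatorname{err}(v_t)-\Phi(-r_t)|\le2\delta^2+\xi_t\le\delta$. This proves (a).

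From now on, assume $|r_t|\le\bar r$. Put $\sigma=\alpha_{tt}$ and $H=\sum_{s<t}\alpha_{ts}Z_s+B_t$. Then $F_t=r_t+H+\sigma Z_t$, the variable $H$ depends only on $Z_0,\dots,Z_{t-1}$, and
$$\mathbb E\min(1,H^2)\le2\delta^2+2(\delta^4+\delta^2)\le6\delta^2.\tag{7}$$

**Step 2: The moments of the new label.** Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and put
$$\Psi_\pm(x)=\int_{N_ta}^{N_t(a+\epsilon)}\big[\phi_\sigma(w-x)\pm\phi_\sigma(w+x)\big]\,dw.$$
Given $Z_0,\dots,Z_{t-1}$, the mean of $V_{t+1}$ is $\Psi_-(r_t+H)$ and its second moment is $\Psi_+(r_t+H)$. Both $\sigma$ and $N_t$ are $1+O(\delta)$. So, uniformly on $\mathbb R$,
$$|\Psi_+-\epsilon\phi_+|+|\Psi_-'-\epsilon\phi_-'|\le C\epsilon\delta,\qquad\Psi_+\le\epsilon,\qquad|\Psi_-|\le\epsilon/2.$$
The functions $\phi_+$ and $\phi_-'$ are bounded and Lipschitz. Therefore (7) gives
$$\mathbb EV_{t+1}^2=\epsilon\phi_+(r_t)(1+O(\delta)),\tag{8}$$
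$$\mathbb EV_{t+1}-\mathbb E\Psi_-(H)=\int_0^{r_t}\mathbb E\Psi_-'(x+H)\,dx=\epsilon\phi_-(r_t)+O(\epsilon\delta|r_t|).\tag{9}$$

**Step 3: Earlier signals have little effect.** We claim that
$$|\mathbb E\Psi_-(H)|\le C\epsilon\delta R_{t-1}.\tag{10}$$
The function $\Psi_-$ is odd and $C\epsilon$-Lipschitz, so $|\Psi_-(x)|\le C\epsilon\min(1,|x|)$. If $R_{t-1}>1$, then (10) follows from (7).

Suppose that $R_{t-1}\le1$, and put $X_s=Z_s+\rho_s$. Then $F_s=\sum_{l\le s}\alpha_{sl}X_l+B_s$. By induction, $V_1,\dots,V_t$ are odd functions of $X=(X_s)_{s<t}$. Hence so is
$$\tilde H=\sum_{s<t}\alpha_{ts}X_s+B_t,$$
and $|\tilde H-H|\le\delta R_{t-1}$.

Thus $\Psi_-(\tilde H)$ would have mean zero if $X$ were standard normal. The $\chi^2$-divergence of the standard normal law from the law of $X$ is $e^{R_{t-1}^2}-1$. By Cauchy–Schwarz and (7),
$$|\mathbb E\Psi_-(\tilde H)|\le\big(\mathbb E\Psi_-(\tilde H)^2\big)^{1/2}\big(e^{R_{t-1}^2}-1\big)^{1/2}\le C\epsilon\delta R_{t-1}.$$
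Replacing $\tilde H$ by $H$ costs at most $C\epsilon\delta R_{t-1}$, which proves (10).

Since $R_t\ge r_0$, we have $m/n=o(R_t)$. Passing to empirical averages in (8)–(10) therefore gives
$$\frac{\|v_{t+1}\|^2}{n}=\epsilon\phi_+(r_t)(1+O(\delta)),\qquad\frac{\langle\mathbf 1,v_{t+1}\rangle}{n}=\epsilon\phi_-(r_t)+O(\epsilon\delta R_t+\xi_t).$$
The first identity gives (d) and the size conditions for round $t+1$. Dividing the second by the square root of the first gives (b), because $|\phi_-(r_t)|\le CR_t$ and $\sqrt{\lambda\epsilon}\le C\Lambda$.

**Step 4: The new training vector is almost orthogonal to the old ones.** Let $\bar v_s=v_s-v_0$, which is supported on $\mathcal U$. For $1\le s\le t$, the distance from $\bar v_s$ to $\operatorname{span}(\bar v_1,\dots,\bar v_{s-1})$ is $\alpha_{ss}\|v_s\|\ge\alpha_{ss}\|\bar v_s\|$. So the Gram matrix of the unit vectors $\bar v_s/\|\bar v_s\|$ has determinant at least $(1-\delta^2)^T\ge n^{-1/5}$.

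This matrix has trace $t$. By the AM–GM inequality, the product of any $t-1$ of its eigenvalues is at most $e$. Its least eigenvalue is thus at least $n^{-1/5}/e$.

Let $Q=\sum_{s=1}^tw_sV_s$ satisfy $\hat{\mathbb E}Q^2=1$. The eigenvalue bound and regularity give $\|w\|_1^2\le2eTn^{1/5}/\epsilon^2=o(n^{1/3})$. Since $\xi_t\le n^{-1/3}$, it follows that $\mathbb EQ^2=1+o(1)$ and
$$\hat{\mathbb E}[V_{t+1}Q]=\mathbb E[\Psi_-(r_t+H)Q]+o(1)\le\epsilon/2+o(1).$$
Hence $\|P_tv_{t+1}\|^2\le m+u(\epsilon/2+o(1))^2\le\epsilon^2n$. For $t=0$ the left side is just $m$.

Dividing by $\|v_{t+1}\|^2$ gives $1-\alpha_{t+1,t+1}^2\le C\epsilon\le\delta^2$, so round $t+1$ is regular. Finally, $r_{t+1}=\sum_s\alpha_{t+1,s}\rho_s$ implies $|\rho_{t+1}|\le2(|r_{t+1}|+\delta R_t)$. This gives (c). ∎

### Proof of Theorem 4.4

(i) Put $M^2=8/(1-1/\gamma)$. For a small $c_*=c_*(a,\gamma,\bar r)>0$, consider the event that $\xi_t\le c_*\epsilon\gamma^tr_0$ for all $t$. By (4), it fails with probability at most
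$$\min\Big\{1,\ \sum_{t\ge0}\exp\big(C(t+1)^3-c_*^2\epsilon^2\lambda m\gamma^{2t}/16\big)\Big\}\le Ce^{-c\epsilon^2\lambda m}.$$
Work on this event and on that of Proposition 4.3.

We show by induction that $r_t\ge\gamma^tr_0$ and $R_t\le Mr_t$ up to time $t_*$. Both hold at $t=0$. Suppose that they hold at $t$, and that $r_t\le\bar r$. The error in (b) is at most $e^{C_1a^2}\Lambda(\delta M+c_*)r_t$. By (3), this is at most $(1-1/\gamma)h(r_t)$ when $C_0$ is large and $c_*$ is small. Hence
$$r_{t+1}\ge h(r_t)/\gamma\ge\gamma r_t.$$
We may assume $1+8\delta^2\le\gamma$. Then (c) gives $R_{t+1}^2\le(M^2/\gamma+8)r_{t+1}^2=M^2r_{t+1}^2$, which completes the induction.

Thus $t_*\le1+\log(\bar r/r_0)/\log\gamma\le\log(n/m)/\log\gamma$ for large $n$. This is within the horizon $\tau\log n$. The error bound follows from (a).

(ii) Put $\gamma_1=e^{1/(10\tau)}$, $M_1^2=8/(1-1/\gamma_1)$ and $z_t=\gamma_1^tn^{-1/5}$. Then $z_t\le n^{-1/10}$ for $t\le\tau\log n$. We show that $|r_t|\le z_t$ and $R_t\le M_1z_t$. Both hold at $t=0$, since $r_0\le\sqrt\lambda\,n^{-1/4}$.

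Suppose that they hold at $t$. By (b), $h'(0)=\Lambda\le1/\gamma$ and $\xi_t\le n^{-1/3}$,
$$|r_{t+1}|\le\big(1/\gamma+e^{C_1a^2}\delta M_1+o(1)\big)z_t\le z_{t+1}$$
when $C_0$ is large. We may assume $1+8\delta^2\le\gamma_1$, and then (c) gives $R_{t+1}\le M_1z_{t+1}$. ∎

### Proof of Corollary 4.5

Choose $s$ with $\Phi(-s)=\Delta/2$. Put $b=s+3$, $\bar r=s+6$, $\gamma=2$ and $\tau=1/\log2$. Choose $\epsilon$ to satisfy Assumption 4.2 and $\delta\le\Delta/2$. Choose $\lambda_0$ so that $\Lambda\ge6e^{\bar r^2/4}$ and $Ce^{-c\epsilon^2\lambda}\le\Delta$ for all $\lambda\ge\lambda_0$. By (3), Theorem 4.4(i) applies.

With probability $1-o(1)$ we have $\|W\|\le3\sqrt n$, and then $\|Av_t\|/(\sqrt n\|v_t\|)$ is within $3$ of $|r_t|$. So the run stops at a round $t\le t_*$ with $r_t\ge s$. Proposition 4.3(a) bounds its error by $\Delta$. ∎

## C Proof and details of Section 5

### Proof of Theorem 5.1

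All constants in this proof are absolute. Condition on the given labels and the procedure's own randomness, and use Lemma A.1. Put $p=c_0/(\lambda\log(2\lambda))$ for a small $c_0>0$. We may assume $T\log n\le pn$, since otherwise the claim follows from $|\langle y,v_t\rangle|\le\sqrt n\|v_t\|$.

**Step 1: A product posterior.** Let $\bar y_t$ equal $y$ on $\mathcal L$ and $\tanh(\sum_{s<t}\rho_sx_s)$, taken entrywise, on $\mathcal U$. We claim that, with probability at least $1-n^{-3T}/2$,
$$\|P_t(y-\bar y_t)\|\le C\sqrt{T\log n}\qquad\text{for all }t\le T.\tag{11}$$

The number $\rho_t$ is a function of $v_0,\dots,v_t$ and of the integers $\langle y,v_s\rangle$, $s\le t$. Fix a guess $J\in\{-n,\dots,n\}^{T+1}$ for these integers, and run (5) with each $\rho_t$ computed from $J$.

In this modified run, $\rho_t$ and $P_t$ are functions of the observations $(x_s,\zeta_s)_{s<t}$. Since $\|y\|^2=n$, the posterior of $y$ given these observations is proportional to $\exp(\sum_{s<t}\rho_s\langle x_s,y\rangle)$. So its coordinates are independent, with mean $\bar y_t$. Hoeffding's inequality and a $\frac12$-net of the unit sphere in the range of $P_t$ give
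$$\mathbb P\big(\|P_t(y-\bar y_t)\|>2x\big)\le5^{T+1}e^{-x^2/2}.$$
Take a union bound over $t$ and $J$, using the same $y,g,\zeta$ in every run. By induction on $t$, the true run coincides with the modified run whose guess is correct. This proves (11).

**Step 2: Few changes capture little noise.** For $S\subseteq\{1,\dots,n\}$, let $Q_{s,S}$ project onto the sum of the range of $P_s$ and the coordinate subspace $\mathbb R^S$. It has rank at most $|S|+T+1$ and is independent of $g_s,\dots,g_T$. By (F1) and a union bound, with probability at least $1-n^{-3T}/2$,
$$\|Q_{s,S}[g_s,\dots,g_T]\|\le C\sqrt{|S|\log(en/|S|)+T\log n}\qquad\text{for all }s,S.$$
In particular, $\|[g_0,\dots,g_T]\|\le C\sqrt n$. If $c_0$ is small enough, then for every integer $l\ge1$,
$$\theta\|Q_{s,S}[g_s,\dots,g_T]\|\le C\sqrt{l\lambda p\log(e/p)}\le\sqrt l/12\qquad\text{whenever }|S|\le lpn.\tag{12}$$

**Step 3: Linearization.** Fix $t$, and put $R=R_{t-1}$ and $z=\sum_{s<t}\rho_sg_s$. Then $\sum_{s<t}\rho_sx_s=R^2y+z$ and $\|z\|\le C\sqrt nR$.

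At most $pn$ entries of $z$ exceed $CR/\sqrt p$ in absolute value. By (12), these entries have total norm at most $R/(12\theta)$. Use $|\tanh x-x|\le|x|$ on them and $|\tanh x-x|\le x^2$ on the others. This gives
$$\|\bar y_t-z\|\le2\sqrt m+R/(12\theta)+C\sqrt{n/p}\,R^2.$$
Put $\nu=C\sqrt{\lambda(m+T\log n)/n}$. Together with (11), we obtain
$$R_t\le\theta\|P_tz\|+\tfrac1{12}R_{t-1}+C_2\sqrt{\lambda/p}\,R_{t-1}^2+\nu\tag{13}$$
for a constant $C_2\ge1$.

**Step 4: Each doubling costs $pn$ changes.** Put $i(t)=\lfloor k_t/p\rfloor$. We show by induction on $t$ that
$$R_t\le2^{i(t)+1}\nu\qquad\text{whenever}\qquad12C_2\sqrt{\lambda/p}\;2^{i(t)+1}\nu\le1.\tag{14}$$
The condition at time $t$ implies the condition at all earlier times.

Write $i=i(t)$. Split $z=\sum_{j\le i}z^{(j)}$, where $z^{(j)}$ collects the terms with $i(s)=j$. By induction, the coefficients of $z^{(j)}$ have norm at most $2^{j+1}\nu$.

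Let $s$ be the first index in a nonempty group $j$. The changes counted in $k_t-k_s$ touch a set $S$ of at most $(i-j+1)pn$ nodes, and the range of $P_t$ lies in that of $Q_{s,S}$. So (12) gives
$$\theta\|P_tz\|\le\tfrac1{12}\sum_{j\le i}\sqrt{i-j+1}\;2^{j+1}\nu\le\tfrac13\,2^{i+1}\nu.$$
By (13), $R_t\le(\frac13+\frac1{12}+\frac1{12})2^{i+1}\nu+\nu\le2^{i+1}\nu$. This proves (14).

Finally, $\|P_ty\|/\sqrt n\le\min(1,R_t)$. Whether or not the condition in (14) holds, this is at most $12C_2\sqrt{\lambda/p}\,2^{i(t)+1}\nu$. Substituting the value of $p$ and using $|\langle y,v_t\rangle|\le\|P_ty\|\|v_t\|$ proves the theorem. ∎

### Proof of Corollary 5.2

(i) For large $n$, error at most $1/4$ implies $\langle y,v_T\rangle\ge n/3$. Also
$$\log\frac{n}{m+\sqrt n\log n}\ge\tfrac13\log(n/m)\to\infty.$$
Taking logarithms in Theorem 5.1 gives $k_T>ck^*$.

(ii) Take $s,b,\bar r,\gamma,\tau$ as in the proof of Corollary 4.5 with $\Delta=1/4$. Then $C_0$ is an absolute constant. Put
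$$\Lambda=6e^{\bar r^2/4},\qquad a^2=\frac{\log\lambda}{2C_0+1},\qquad\epsilon=\frac{\Lambda^2}{2a^2\phi(a)\lambda}.$$
For large $\lambda$, Assumption 4.2 holds and $\delta\le1/8$. Since $m\to\infty$, the same stopping argument gives error at most $1/4$ within $\log_2(n/m)$ rounds, with probability $1-o(1)$.

While $r_t\le1/a$, Proposition 4.3(d) gives
$$\|v_{t+1}\|_0\le8\epsilon\phi(a)n=\frac{4\Lambda^2n}{a^2\lambda}\le\frac{Cn}{\lambda\log\lambda}.$$
The signal at least doubles in each round, so the number of remaining rounds is bounded independently of $n$. Each of them, and the final prediction, adds at most $1$ to $k_T$. Since $\|v_{t+1}-v_t\|_0\le\|v_{t+1}\|_0+\|v_t\|_0$ and $k^*\to\infty$, we get $k_T\le Ck^*$. ∎

### Proof of Proposition 5.3

We use the standard potential argument for alternating maximization. Let $n_t$ count the nonzero entries of $v_t$ on $\mathcal U$, and put
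$$\mathcal H_t=\kappa\sqrt n\,\|v_t\|_K-a_tn_t=\langle v_t,f(v_t)\rangle-a_tn_t.$$
The update maximizes $\langle v,f(v_t)\rangle-a_t\sum_{j\in\mathcal U}|v_j|$ over all $v\in\{0,\pm1\}^n$ that agree with $y$ on $\mathcal L$. With $\omega=\|v_{t+1}\|_K/\|v_t\|_K$, it follows that
$$\mathcal H_{t+1}-\mathcal H_t\ge\kappa\sqrt n\Big(\|v_{t+1}\|_K-\frac{v_{t+1}^\top Kv_t}{\|v_t\|_K}\Big)=\kappa\sqrt n\,\frac{\|v_{t+1}-\omega v_t\|_K^2}{2\|v_{t+1}\|_K}.$$

Call a change a *write* if the new value is nonzero. At a write, $|v_{t+1,j}-\omega v_{t,j}|\ge1$. So each write raises $\mathcal H$ by at least $\kappa c_1/(2\sqrt{c_2})$. Since $\mathcal H_0\ge0$ and $\mathcal H_t\le\kappa n\sqrt{c_2}$, there are at most $2nc_2/c_1$ writes. Every other change erases a distinct earlier write. ∎

### Proof of Corollary 5.4

By sign symmetry, we may draw the classes as in Theorem 5.1.

(i) Fix $t\le T$ and sizes $n_1,\dots,n_t$. Consider the procedure that pseudo-labels the $n_s$ nodes of $\mathcal U$ with the largest absolute scores in round $s$, and then outputs the signs of its final scores. There are at most $n^{2(T+1)}$ such procedures. Hence Theorem 5.1, with horizon $T+1$, holds for all of them with probability $1-o(1)$.

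Every run with lower thresholds agrees with one of these procedures. By (1) and Proposition 5.3, it has $k_{t+1}\le24(2+\sqrt\lambda)+1$. The bound follows after removing the contribution of the $m$ labeled nodes.

(ii) We use the potential of Goles and Olivos (1980). For $t\ge2$,
$$v_{t+1}^\top Av_t-v_t^\top Av_{t-1}=2\sum_{j:\,v_{t+1,j}\ne v_{t-1,j}}|(Av_t)_j|.$$
With probability $1-o(1)$, the sum of these increments is at most $2n\|A\|\le Cn^{3/2}$. So, over $T$ rounds, at most $Cn\sqrt T$ of the changes have $|(Av_t)_j|>\sqrt{n/T}$.

For fixed $v\in\{\pm1\}^n$, the vector $Wv$ has covariance $nI+vv^\top$. The probability that $|(Av)_j|\le\sqrt{n/T}$ for all $j$ in a fixed set $S$ is therefore at most $T^{-|S|/2}$. Take a union bound over the $4^n$ pairs $(v,S)$. With probability $1-o(1)$, every $v$ has at most $4n/\log T$ such coordinates.

It follows that $k_T\le CT/\log T$. For $T=\lfloor c\log n\log\log n\rfloor$ with $c$ small enough, Theorem 5.1 gives $|\langle y,v_t\rangle|\le n^{7/8}$ for all $t\le T$. ∎
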